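# Ordered Risk Minimization: The Mean Bound as a Riemann Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coppens and Patrinos showed that the worst-case reweighting of a sample over a permutation invariant ambiguity set bounds the true mean from above, with a confidence that does not depend on the distribution. We give a direct proof of their theorem in its full generality. We cut the integral of the quantile function at the partial sums of one suitable weight vector, after which the bound is a single use of monotonicity. The argument needs no coverages, no polar cones and no comparison of distribution functions.

## I. Introduction

In *ordered risk minimization* [1], an unknown expected loss is replaced by the largest weighted average of the observed losses, with weights ranging over an *ambiguity set*. The method rests on a finite-sample guarantee [1, Thm. III.3], which bounds from below the probability that this proxy is at least the true expectation.

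The proof in [1] is built on the *coverages*, the masses that the true distribution places between consecutive samples. It first bounds the mean by an average weighted with the coverages. It then exchanges these for weights in the ambiguity set, using a polar cone computed with Farkas' lemma. Finally it compares the coverages with a uniform point of the simplex, using a theorem of Wilks for continuous distributions and a coupling for the others.

For one fixed weight vector the bound goes back to Anderson [2]; see also [3, Thm. 1] and [4, §4.2]. A related inequality for general statistics is [4, Lem. 2.4]. Snell et al. [5] invert a lower bound on the *cumulative distribution function (cdf)* and integrate the resulting bound on the quantiles. The most economical argument we know is that of Schuurmans and Patrinos [6, §3.1 and Lem. 1], which is stated for fixed weights but extends to sets of weights. It bounds the cdf at the samples, places a step function below the cdf, and invokes the theorem that stochastic dominance orders means [7, Eq. 1.A.7].

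All of these arguments pass through the values of the true cdf at the samples. We show that this passage can be omitted. We keep the classical representation of a sample by uniform order statistics [8], which [1] and [6] also use. Everything that follows it is replaced by the textbook fact that a right-endpoint Riemann sum overestimates the integral of a nondecreasing function (see [9] for such sums at cumulative weights). Neither ingredient is new. The simplification lies in partitioning the probability axis according to the weights.

The guarantee is formulated in §II and proven in §III. In §IV we derive the calibration bounds of [1] from it.

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\Delta^n$ for the probability simplex in $\mathbb R^n$. The sorted entries of $x\in\mathbb R^n$ are $x_{(1)}\le\dots\le x_{(n)}$, and $\mathbb R^n_\uparrow$ is the set of nondecreasing vectors. Sums of sets are Minkowski sums. Equality in distribution is written $\cong$, and $\mathrm U[S]$ is the uniform distribution on $S$.

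## II. Problem Statement

Let $Z$ be a real random variable with $\operatorname{esssup}[Z]<+\infty$. In risk minimization it is the loss of a fixed decision. The data are independent copies $Z_1,\dots,Z_{n-1}$ of $Z$, together with $Z_n=\operatorname{esssup}[Z]$. We allow $Z$ to have atoms and to be unbounded below, so $\mathbb E[Z]=-\infty$ is permitted.

A set $\mathcal A\subseteq\Delta^n$ is *permutation invariant* if it is closed under reordering of coordinates. It need not be convex or closed. We seek a lower bound, valid for every $Z$, on the probability that

$$
\sup_{\mu\in\mathcal A}\sum_{i=1}^n\mu_iZ_i\ \ge\ \mathbb E[Z]. \tag{1}
$$

The bound of [1] is expressed through the cone

$$
\mathcal M^n=\Big\{x\in\mathbb R^n:\ \sum_{i=1}^k x_i\ge0\ \ \forall k\in[n-1],\quad \sum_{i=1}^n x_i=0\Big\}. \tag{2}
$$

We use nothing about this cone beyond its definition. The events below are measurable for every $\mathcal A$ (Appendix A).

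## III. Statistical Framework

Take independent $U_1,\dots,U_{n-1}$, uniform on $(0,1]$, and set $U_n=1$ and $U_{(0)}=0$. We need two standard facts about these variables, which we verify for completeness.

*(i) They generate the data.* Let $F$ be the cdf of $Z$, with *quantile function*

$$
Q(u)=\inf\{z:F(z)\ge u\},\qquad u\in(0,1].
$$

This function is finite and nondecreasing, and $Q(1)=\operatorname{esssup}[Z]$. Since $F$ is right-continuous, $Q(u)\le z$ holds iff $u\le F(z)$. So $Q$ maps a uniform variable to a copy of $Z$. Hence $(Q(U_i))_{i\in[n]}\cong(Z_i)_{i\in[n]}$ and $\mathbb E[Z]=\int_0^1Q(u)\,\mathrm du$.

*(ii) Their gaps $(U_{(i)}-U_{(i-1)})_{i\in[n]}$ are uniform on $\Delta^n$.* By symmetry, $(U_{(1)},\dots,U_{(n-1)})$ is uniform on $\{0\le u_1\le\dots\le u_{n-1}\le1\}$. Taking gaps is an affine bijection from this set onto $\Delta^n$, so it preserves uniformity.

The main theorem of [1] now follows directly.

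**Theorem III.1** ([1, Thm. III.3]). *Let $Z,Z_1,\dots,Z_n$ be as in §II, let $\mathcal A\subseteq\Delta^n$ be permutation invariant, and let $\nu\cong\mathrm U[\Delta^n]$. Then*

$$
\mathbb P\Big[\sup_{\mu\in\mathcal A}\sum_{i=1}^n\mu_iZ_i\ge\mathbb E[Z]\Big]\ \ge\ \mathbb P[\nu\in\mathcal A+\mathcal M^n].
$$

*Proof.* Each side depends only on a distribution, so by (i) and (ii) we may take $Z_i=Q(U_i)$ and $\nu_i=U_{(i)}-U_{(i-1)}$.

Fix an outcome in which $\nu-\mu\in\mathcal M^n$ for some $\mu\in\mathcal A$, and put $s_k=\mu_1+\dots+\mu_k$. Then $0=s_0\le\dots\le s_n=1$, and (2) says that $s_k\le U_{(k)}$ for all $k\in[n]$. Since $Q$ is nondecreasing,

$$
\mathbb E[Z]=\sum_{k=1}^n\int_{s_{k-1}}^{s_k}Q(u)\,\mathrm du\ \le\ \sum_{k=1}^n\mu_k\,Q(U_{(k)})=\sum_{k=1}^n\mu_kZ_{(k)}. \tag{3}
$$

The last sum equals $\sum_i\mu_i'Z_i$ for a permutation $\mu'$ of $\mu$, and $\mu'\in\mathcal A$. So (1) holds in every outcome with $\nu\in\mathcal A+\mathcal M^n$. $\square$

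To picture (3), place $n$ rectangles side by side over $(0,1]$, with widths $\mu_k$ and signed heights $Z_{(k)}$. The condition $\nu-\mu\in\mathcal M^n$ says that the $k$-th rectangle ends no later than $U_{(k)}$, a point at which $Q$ equals its height. The top of each rectangle therefore lies on or above the graph of $Q$. The argument is made outcome by outcome, so $\mu$ may depend on the data.

The choice of partition is what shortens the proof. In [1] the integral is cut at the samples, so the pieces carry the unknown masses $F(Z_{(k)})-F(Z_{(k-1)})$. These must then be related to $\nu$, which is done in [1, Lem. III.2], and exchanged for $\mu$, which is done in [1, Prop. III.1 and Lem. A.1]. In (3) the pieces have masses $\mu_k$ from the start, so neither task arises. The three steps that follow the coupling in [6] disappear as well: $F$ is never evaluated at a sample, no second cdf is constructed, and no result on stochastic orders is invoked. Atoms of $Z$ are flat parts of $Q$ and need no separate treatment.

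## IV. Calibration Problem

To calibrate the method, one chooses the weights so that the mean bound holds with a prescribed probability $1-\delta$. This section is not needed for Theorem III.1. It shows that the two bounds used for calibration in [1] can also be obtained without polar cones.

For a single weight vector no further work is needed.

**Corollary IV.1.** *For every $\mu\in\Delta^n$,*

$$
\mathbb P\Big[\sum_{i=1}^n\mu_iZ_{(i)}\ge\mathbb E[Z]\Big]\ \ge\ \mathbb P\Big[\sum_{i=1}^k\mu_i\le U_{(k)}\ \ \forall k\in[n]\Big].
$$

*Proof.* With $Z_i=Q(U_i)$, inequality (3) holds throughout the event on the right. $\square$

This is the fixed-weight bound of [2], [3]. It contains [1, Cor. IV.3], where $\mu$ is assumed nondecreasing.

We turn to divergences. For a convex $\phi\colon\mathbb R_+\to\mathbb R$ with $\phi(1)=0$, let $\phi^*(s)=\sup_{t\ge0}\{st-\phi(t)\}$. Following [1], define

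$$
\mathcal A_\alpha=\Big\{\mu\in\Delta^n:\sum_{i=1}^n\frac{\phi(n\mu_i)}{n}\le\alpha\Big\},\qquad
I_\phi^\diamond(\nu)=\sup_{\lambda\in\mathbb R^n_\uparrow}\sum_{i=1}^n\Big(\nu_i\lambda_i-\frac{\phi^*(\lambda_i)}{n}\Big).
$$

In [1] the next result is obtained by exchanging an infimum and a supremum. We instead exhibit the weights, using the convex minorant construction from isotonic regression [10].

**Proposition IV.2** (cf. [1, Prop. IV.1]). *For $\mathcal A=\mathcal A_\alpha$, the bound (1) holds with probability at least $\mathbb P[I_\phi^\diamond(\nu)\le\alpha]$, where $\nu\cong\mathrm U[\Delta^n]$.*

*Proof.* Almost surely all $\nu_i$ are positive; fix such an outcome. Let $G$ be the greatest convex function on the real interval $[0,n]$ with $G(k)\le\nu_1+\dots+\nu_k$ for $k=0,\dots,n$. Equality holds at $0$ and $n$, and $G$ is affine between consecutive indices at which equality holds. These indices divide $[n]$ into blocks.

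Put $\mu_k=G(k)-G(k-1)$. Then $\mu$ is nondecreasing and $\nu-\mu\in\mathcal M^n$. On each block, $\mu$ is constant and equals the average of $\nu$. In particular $\mu$ has positive entries and lies in $\Delta^n$.

Let $\lambda_i$ be the right derivative of $\phi$ at $n\mu_i$. Convexity gives $\lambda\in\mathbb R^n_\uparrow$ and $\phi^*(\lambda_i)=n\mu_i\lambda_i-\phi(n\mu_i)$. Since $\lambda$ is constant on blocks, $\sum_i\nu_i\lambda_i=\sum_i\mu_i\lambda_i$. Therefore

$$
I_\phi^\diamond(\nu)\ \ge\ \sum_{i=1}^n\Big(\mu_i\lambda_i-\frac{\phi^*(\lambda_i)}{n}\Big)=\sum_{i=1}^n\frac{\phi(n\mu_i)}{n}.
$$

So $I_\phi^\diamond(\nu)\le\alpha$ implies $\mu\in\mathcal A_\alpha$, and hence $\nu\in\mathcal A_\alpha+\mathcal M^n$. Theorem III.1 completes the proof. $\square$

Any radius at or above the $(1-\delta)$-quantile of $I_\phi^\diamond(\nu)$ thus gives confidence $1-\delta$. This is the quantile that [1, Thm. IV.2] bounds by simulation.

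## Appendix A. Preliminaries

### A. Measurability

In [1] the set $\mathcal A$ is assumed Lebesgue measurable. On a complete probability space, both sides of Theorem III.1 are in fact defined without this assumption. The cases $\mathcal A=\emptyset$ and $n=1$ are trivial, so we exclude them.

The supremum in (1) is a Lipschitz function of the data, so the event on the left is measurable.

The event on the right is $(U_{(1)},\dots,U_{(n-1)})\in B$, where

$$
B=\bigcup_{\mu\in\mathcal A}\{u\in\mathbb R^{n-1}:u_k\ge\mu_1+\dots+\mu_k\ \ \forall k\in[n-1]\}.
$$

If $u$ lies in the closure of $B$ and $t>0$, then $u+t(1,\dots,1)$ strictly exceeds some point of $B$ in every coordinate, so it is interior to $B$. Each line parallel to $(1,\dots,1)$ therefore meets the boundary of $B$ at most once. This boundary is closed, so by Fubini's theorem it is a null set. Hence $B$ is Lebesgue measurable, and the event is measurable because $(U_{(1)},\dots,U_{(n-1)})$ has a density.
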